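# GAUSSIANIZING NON-EQUISPACED HEAVY NOISY DATA: THE CRITICAL BIN SIZE AND THE CRITICAL VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y_i=f(x_i)+\epsilon_i$, $i=1,\ldots,n$, with an arbitrary deterministic design in $[0,1]$. The signal has bounded $p$-variation, $p\ge2$, and may be discontinuous. The errors are i.i.d. with an unknown law that need not have a density, a moment or a centre of symmetry. After grouping the data into bins of $m$ observations, we transform them into independent Gaussian variables with the bin averages of $f$ as means and variance $\sigma^2/m$, up to a common additive constant and a vanishing total variation error. The transformation is randomized and uses $p$, $\sigma$ and a bound on the signal and its variation. It succeeds when $m/\max(\log n,n^{1-4/p})\to\infty$ and $\sigma^2$ exceeds the Bhattacharyya bound of order $\lfloor p/2\rfloor$ of the error law. For $p<4$ this bound is the inverse Fisher information. Both requirements are sharp for designs without ties and at least two bins. No transformation reaches a variance below the bound, even if the law is known. For $p>2$, no single transformation serves all admissible laws unless the condition on $m$ holds. For symmetric errors the additive constant can be removed.

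*Key words and phrases:* Bhattacharyya bound, binning, heavy tails, Le Cam deficiency, non-equispaced design, robust regression.

## 1. Introduction and Set-up

Consider observations

$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $0\le x_1\le\cdots\le x_n\le1$ are deterministic and the $\epsilon_i$ are i.i.d. with unknown distribution function $H$. The signal lies in the class $\mathcal V_p(L)$, $2\le p<\infty$, of functions with $|f|\le L$ and $\sum_l|f(t_{l+1})-f(t_l)|^p\le L^p$ for every increasing sequence $(t_l)$. For large $L$ this class contains any given ball of functions of bounded variation or of Hölder exponent $1/p$. It also contains any given ball of the Besov space $B^\alpha_{\pi,q}$ with $\pi\ge1$ and $\alpha>\max(1/\pi,1/p)$ (see Friz and Victoir (2006)).

A natural way to treat (1.1) is to convert it into a Gaussian regression, to which the whole wavelet methodology applies. Brown, Cai, and Zhou (2008) use bin medians for this purpose. Antoniadis, Gijbels, and Poggi (2009) carry the idea to non-equispaced designs by using bins of equal count. In both papers the medians are Gaussian up to an additive constant and to perturbations that must be followed through the analysis of one particular estimator.

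Two results remove the need for such an analysis. Cai and Zhou (2009) show that the medians are asymptotically equivalent to Gaussian data, also for unbounded losses. They assume an equispaced design, a regular symmetric error density $h$, a Hölder exponent above $3/4$ and bins of size $n^{1/3}\log n$. Their variance per observation is $1/(4h^2(0))$. Grama and Nussbaum (2002) obtain equivalence at the inverse Fisher information, for a known regular density, an equispaced design and a Hölder exponent above $1/2$.

We ask how far the conversion can be pushed by any method. Let $T=\lfloor n/m\rfloor$. Split the indices into consecutive bins $I_1,\ldots,I_T$ of size $m$, the last one absorbing the remainder. With $m_j=|I_j|$, the target is

$$G_f=\bigotimes_{j=1}^T\mathcal N\Big(\bar f_j,\frac{\sigma^2}{m_j}\Big),\qquad \bar f_j=\frac1{m_j}\sum_{i\in I_j}f(x_i).$$

Since $H$ is unrestricted, $f$ is identified only up to a constant. For laws $P,Q$ on $\mathbb R^T$ we therefore let $d(P,Q)$ be the total variation distance between the induced laws of $(Z_j-Z_1)_{j\le T}$.

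For $p>2$ and designs without ties, we determine how large the bins and the variance must be for a transformation of the data to approach $G_f$ in this distance. The bin size must be of larger order than $\max(\log n,n^{1-4/p})$ if one transformation is to serve all admissible error laws. The critical variance is the Bhattacharyya bound of order $\lfloor p/2\rfloor$.

In terms of the smoothness $1/p$, conversion at any variance above the inverse Fisher information thus remains possible for all smoothness above $1/4$, with nearly logarithmic bins. At each of the values $1/4,1/6,1/8,\ldots$ the next Bhattacharyya bound takes over.

The transformation is described in Section 2. Section 3 contains the upper and lower bounds, and Section 4 gives consequences and examples. The main proofs are in the Appendix.

## 2. The Proposed Procedure

In each bin we estimate the characteristic function of the desired Gaussian variable almost without bias. We invert the estimate and sample from the result, which turns out to be positive where it matters.

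Put
$$r=\lfloor p/2\rfloor,\quad K=\lceil2p\rceil+3,\quad D=2K^2,\quad \eta=(n^{-1}\log\log n)^{1/2}.$$
Draw one uniform variable $U$ on $[0,1)$. To *round* a real number $a$ means to replace it by $\eta\lfloor a/\eta+U\rfloor$. Complex numbers are rounded coordinatewise.

A *tuning* $(t,\psi,k)$ consists of a rational $t>0$, a real $2\pi$-periodic trigonometric polynomial $\psi$ with rational coefficients, and an integer $k\ge1$. Fix an enumeration of the tunings. When a tuning is used, the data, $L$ and $\sigma$ are first multiplied by $t$, without change of notation, and the final output is divided by $t$. Put $N=2\max(D,\deg\psi)$.

**Step 1: the error law.** Form $\lfloor n/(N+1)\rfloor$ disjoint groups of $N+1$ consecutive indices. Let $a\in\mathbb R^{N+1}$ have zero sum; unlisted coordinates are zero. Let $A(a)$ be the rounded average of $\exp(\mathrm i\sum_ja_jY_{i_j})$ over all groups and all orderings $(i_0,\ldots,i_N)$ of each group. For $1\le l\le N$ set

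$$\kappa_l=A\Big(\frac lN,-\frac lN\Big)^{1/2}\exp\Big\{\mathrm i\sum_{j=0}^{l-1}\arg A\Big(\frac{j+1}N,-\frac jN,-\frac1N\Big)\Big\},$$

$$\gamma_l^*=\bar\kappa_l^{-N}A\Big(l,-\frac lN,\ldots,-\frac lN\Big),\qquad \tilde\gamma_l=\gamma^*_l\,e^{-\mathrm il\arg\gamma_1^*}.\tag{2.1}$$

Also set $\tilde\gamma_0=1$ and $\tilde\gamma_{-l}=\overline{\tilde\gamma_l}$. Let $\tilde M$ be the operator on trigonometric polynomials, in any number of variables, that multiplies $e^{\mathrm il\cdot y}$ by $\prod_i\tilde\gamma_{l_i}$. It estimates the operator that averages over the noise.

**Step 2: block statistics.** Let $\tau(y)$ be the Taylor polynomial of order $K$ of the arcsine, evaluated at $\sin y$. Then $\tau$ is odd, $\tau(y)=y+O(|y|^K)$, and $\tau'>0$ on $[-1,1]$. Define $F$ by
$$F(\tau(y))=\tilde M\psi(y)-y,\qquad |y|\le1.$$
For $|s|\le1/2$, let $F_s(v)=\sum_{q<2K}a_qv^q$ be the Hermite interpolant of $F$ at the nodes $0$ and $\tau(s)$, each taken $K$ times.

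For $y\in\mathbb R^h$, $h\in\{1,k\}$, write $\tau_i=\tau(y_i)$ and $\bar\tau=h^{-1}\sum_i\tau_i$. Put

$$\Psi_1(y)=\sum_i\psi(y_i)-\tilde M^{-1}\Big[\sum_iF_s(\tau_i)-\sum_{q>r}a_q\sum_i(\tau_i-\bar\tau)^q\Big],\tag{2.2}$$

$$\Psi_a(y)=\tilde M^{-1}\Big[\Big(\sum_i\tau_i\Big)^a\Big],\qquad 2\le a<K.\tag{2.3}$$

The inverse involves only the $\tilde\gamma_l$ with $|l|\le D$.

**Step 3: choice of the tuning.** Among the first $n$ tunings, select the first for which these quantities are defined and

$$\text{the rounded value of }\ \frac1n\sum_i\min\{2,D(|Y_i|+L)\}\ \text{ is at most }\frac1{20},\tag{2.4}$$

$$V:=\frac1k\max_{|s|\le1/2}\tilde M(\Psi_1^2-\Psi_2)(0)\le\sigma^2-\frac1k\qquad(h=k).\tag{2.5}$$

If there is none, output zero.

**Step 4: two pilots.** Cut each bin into consecutive blocks of size $k$ and fewer than $k$ leftover singletons. For a block $B$, let $W_\ell$ be the average of $e^{\mathrm iY_i}$ over the $\ell$ indices preceding $B$, regardless of bins. Let $\hat\ell$ be the largest available $\ell$ such that
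$$|W_\ell-W_{\ell'}|\le16(\log n/\ell')^{1/2}\quad\text{for all }\ell'\le\ell,$$
and let $\ell_0=\lceil\sqrt{\log n}\,\rceil$. The pilots $\hat\vartheta_B$ and $\check\vartheta_B$ are $\arg W_{\hat\ell}$ and $\arg W_{\ell_0}$, clipped to $[-1/4,1/4]$. An undefined pilot is set to zero.

Evaluate (2.2) and (2.3) with $s=\check\vartheta_B-\hat\vartheta_B$ at the residuals $R_i=Y_i-\hat\vartheta_B$, $i\in B$. Put
$$g_B(w)=1+\sum_{a=1}^{K-1}\frac{w^a}{a!}\Psi_a(R_B).$$

**Step 5: inversion.** Let $u_n=(\log n/m)^{1/4}$ and $z_n=(\log n/m)^{1/3}$. Define

$$\Gamma_j(w)=e^{m_j\sigma^2w^2/2}\prod_{B\subset I_j}e^{w|B|\hat\vartheta_B}g_B(w),\qquad q_j(z)=\frac{m_j}{2\pi}\int_{-u_n}^{u_n}\Gamma_j(\mathrm iu)e^{-\mathrm ium_jz}\,du.$$

Given the data, draw the $Z_j$ independently, with density proportional to the positive part of $q_j$ on $\{|z-\Gamma_j'(0)/m_j|\le z_n\}$. If that positive part vanishes, set $Z_j=0$.

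In the *symmetric version* of the procedure, only odd $\psi$ are used and $\tilde\gamma_l$ is replaced by its real part.

**Remark 2.1.** Several devices are borrowed. The phase recursion in Step 1 comes from bispectrum inversion (Bartelt, Lohmann, and Wirnitzer (1984)). Rounding is a randomized form of Le Cam's discretization, as in Impagliazzo, Lei, Pitassi, and Sorrell (2022). The window $\hat\ell$ follows Lepski, Mammen, and Spokoiny (1997). Lou, Bresler, and Pananjady (2024) sample from the positive part of a signed kernel to obtain reductions from known location families.

## 3. Theoretical Properties

We first collect the assumptions.

**Assumptions on the noise distribution**

Let $C_b^\infty$ be the space of smooth functions that are bounded together with each of their derivatives. Define

$$\sigma_r^2(H)=\inf\big\{\operatorname{Var}\psi(\epsilon):\ \psi\in C_b^\infty,\ \mathbb E\psi'(\epsilon)=1,\ \mathbb E\psi^{(q)}(\epsilon)=0\text{ for }2\le q\le r\big\}.\tag{3.1}$$

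(A1) $\sigma_r^2(H)<\sigma^2$, where $r=\lfloor p/2\rfloor$.

(A2) $H(y)=1/2+h_0y+O(y^2)$ as $y\to0$, for some $h_0>0$.

Condition (A2) is used only in Proposition 3.1.

**Remark 3.1.** Formula (3.1) is a variational form of the bound of Bhattacharyya (1946). For $r=1$ it gives $1/I(H)$, where $I(H)\in(0,\infty]$ is the Fisher information for location (Huber (1981, Chapter 4)).

The functionals $\psi\mapsto\mathbb E\psi^{(q)}(\epsilon)$ are linearly independent. Indeed, they send $e^{\mathrm iuy}$ to $(\mathrm iu)^q\,\mathbb Ee^{\mathrm iu\epsilon}$, and the last factor is nonzero near $u=0$. Hence $\sigma_r^2(H)<\infty$ for every law, and (A1) restricts only the choice of $\sigma$.

**Assumption on the bins**

(B) $m=m_n\le n$ and $m/\max(\log n,\,n^{1-4/p})\to\infty$.

**Theorem 3.1.** *Let $p\ge2$ and $L,\sigma>0$. Under* (A1) *and* (B), *the output $Z$ of Section 2 satisfies*

$$\sup_{f\in\mathcal V_p(L)}d(\mathcal L(Z),G_f)\to0.\tag{3.2}$$

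*The convergence is uniform over all designs and over every weakly compact set of laws satisfying* (A1). *The distance $d$ can be replaced by the full total variation distance in two cases.*

(i) *$H$ is symmetric about zero and the symmetric version is used.*

(ii) *$H$ is known and is used in place of Steps 1 and 3, and a known constant is subtracted from the output. In this case* (B) *can be weakened to $m/\log n\to\infty$.*

The next theorem applies to all randomized transformations of the data.

**Theorem 3.2.** *Let $p\ge2$ and $L,\sigma>0$. Consider any sequence of designs without ties, with $T\ge2$.*

(i) *If some transformation, possibly depending on $H$, satisfies* (3.2), *then $\sigma^2\ge\sigma^2_{\lfloor p/2\rfloor}(H)$.*

(ii) *Let $p>2$. If one transformation satisfies* (3.2) *for each centred normal or Cauchy law that obeys* (A1), *then* (B) *holds.*

In median regression the additive constant can be estimated. This plays the role of the bias correction in Antoniadis, Gijbels, and Poggi (2009). In the units of the selected tuning, put
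$$\hat b=\frac1{n\tilde\gamma_1}\sum_i\sin R_i-\operatorname{median}(R_1,\ldots,R_n),$$
and let $\varrho_n=(\log n/n)^{2/(p+2)}$.

**Proposition 3.1.** *Fix $H$ satisfying* (A1) *and* (A2), *and assume* (B). *There is a coupling with $Z^0\sim G_f$ such that, with probability tending to one uniformly over designs and $f\in\mathcal V_p(L)$,*
$$Z_j-\hat b=Z^0_j+c_n\quad\text{for all }j,\qquad |c_n|\le C\varrho_n.$$

The proof of Theorem 3.1 rests on two lemmas. The first addresses the fact that a rough signal contaminates the estimate of $H$ by a term of order $n^{-2/p}$, which may exceed $n^{-1/2}$. The lemma shows that the contamination has a special form.

Put $\zeta=n^{-1/p}$. Call a polynomial *graded* if it has degree at most $r$, no constant term, and real coefficients that are $O(\zeta^{\max(q,2)})$ in degree $q$. The *ideal run* is the procedure in which each average to be rounded is first replaced by its expectation. Let $\gamma$ be the characteristic function of the rescaled error.

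**Lemma 3.1.** *Fix a tuning that passes* (2.4) *in the ideal run. For large $n$, we have $L\le1/10$ and $|\gamma(u)-1|\le1/10$ for $|u|\le D$. With $b_0=\arg\gamma(1)$, there is a graded polynomial $P$ such that, in the ideal run,*
$$\gamma(l)e^{-\mathrm ilb_0}=\tilde\gamma_l\{1+P(\mathrm il)\}+O(\eta),\qquad|l|\le N.$$
*The constants depend only on $p$ and the tuning. For symmetric $H$ this also holds in the symmetric version.*

The second lemma justifies Step 5. Its proof uses the saddlepoint method of Daniels (1954), applied to functions that need not be cumulant generating functions. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

Fix $w_0,c_0,C_0>0$. Let $\mathcal A$ be the convex set of functions $\Lambda$ that are analytic on $|w|<w_0$ and real on the real axis, and satisfy
$$\Lambda(0)=0,\qquad\Lambda''(0)\ge c_0,\qquad\|\Lambda''\|\le C_0.$$
Here $\|\cdot\|$ is the supremum over the disc. Put
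$$q_\Lambda(z)=\frac{m_j}{2\pi}\int_{-u_n}^{u_n}e^{m_j\{\Lambda(\mathrm iu)-\mathrm iuz\}}du.$$

**Lemma 3.2.** *Let $m/\log n\to\infty$. For large $n$, uniformly in $\Lambda\in\mathcal A$, the function $q_\Lambda$ is positive on $|z-\Lambda'(0)|\le2z_n$. Its integral over $|z-\Lambda'(0)|\le z_n$ differs negligibly from one. Let $Q_\Lambda$ be its normalized restriction to the latter interval. If $\Lambda,\Lambda+\Delta\in\mathcal A$, then the squared Hellinger distance between $Q_\Lambda$ and $Q_{\Lambda+\Delta}$ is at most*
$$C\{m\Delta'(0)^2+\|\Delta''\|^2\}+\text{a negligible term}.$$

## 4. Consequences and Examples

By Theorem 3.1, the probability of any event concerning the contrasts of $Z$ is, up to $o(1)$, its probability in Gaussian regression. For symmetric errors this holds for all events. Levels, powers, coverage probabilities and error bounds in probability therefore carry over. Proposition 3.1 extends such error bounds to shift-equivariant estimators in median regression, with an extra error $O(\varrho_n)$.

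### 4.1. Smoother signals need no binning

**Corollary 4.1.** *Let $f$ range over a Hölder ball of exponent $\alpha\in(1/2,1]$, and let $\max_i(x_{i+1}-x_i)=O(n^{-c})$ for some $c>0$. There is a transformation, not depending on $H$, with the following property. For every $H$ with $\sigma^2I(H)>1$, its output is uniformly within $d$-distance $o(1)$ of $\bigotimes_{i=1}^n\mathcal N(f(x_i),\sigma^2)$. For symmetric $H$, the symmetric version achieves this in total variation.*

*Proof.* Apply Theorem 3.1 with $p=2$ and $m=\lceil\log^2n\rceil$. For $i\in I_j$ output $Z_j+\sigma(\xi_i-\bar\xi_j)$, where the $\xi_i$ are new independent standard normal variables with bin averages $\bar\xi_j$. This maps $G_f$ to the law of independent $\mathcal N(\bar f_j,\sigma^2)$ variables. The bins have widths $O(mn^{-c})$ and total width at most one. Hence
$$\sum_j\sum_{i\in I_j}(f(x_i)-\bar f_j)^2\le Cm(mn^{-c})^{2\alpha-1}\to0.\qquad\square$$

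### 4.2. Cauchy noise

Let $h$ be the standard Cauchy density, and let $S_q(y)$ be the coefficient of $\delta^q$ in $h(y-\delta)/h(y)$. Then $\mathbb E\psi^{(q)}=q!\,\mathbb E\psi S_q$. With $y=\tan(\phi/2)$, the angle $\phi$ is uniform, $S_2$ and $S_4$ are even, and
$$S_1=\sin\phi,\qquad S_3=-\tfrac14(\sin\phi+2\sin2\phi+\sin3\phi).$$
Thus $\mathbb ES_1^2=1/2$, and the squared correlation of $S_1$ and $S_3$ is $1/6$. The critical variance is therefore $2$ for $2\le p<6$, and it jumps to $12/5$ for $6\le p<10$. The asymptotic variance of the median is $\pi^2/4$.

### 4.3. Scope

The comparison runs in one direction, from (1.1) to Gaussian regression. Being in total variation, it does not by itself transfer risks with unbounded loss. We do not settle the boundary case $\sigma^2=\sigma_r^2(H)$, and we do not claim that logarithmic bins are necessary for $p=2$. The results are asymptotic, and we have not studied the numerical behaviour of the procedure.

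## Appendix

Throughout, $\theta_i=f(x_i)$. The $p$th powers of the oscillations of $\theta$ over disjoint intervals of indices sum to at most $L^p$.

### A.1. Proof of Lemma 3.1

For $|u|\le D$ and each $i$,
$$|\gamma(u)-1|\le\mathbb E\min\{2,D|\epsilon_i|\}\le\mathbb E\min\{2,D(|Y_i|+L)\}.$$
Averaging over $i$ and using (2.4) gives the first two claims once $\eta\le1/20$.

Since $r+1>p/2$, we have $\zeta^{r+1}=O(\eta)$. Expanding and discarding terms of degree above $r$ shows that, on bounded sets, the functions $1+P(\mathrm ia)+O(\eta)$ with $P$ graded are exactly the functions $\exp\{P(\mathrm ia)+O(\eta)\}$ with $P$ graded. This class is closed under products, quotients and conjugation.

In the ideal run,
$$A(a)=\chi(a)\prod_j\gamma(a_j)+O(\eta),$$
where $\chi$ is the unrounded average with $\theta_i$ in place of $Y_i$. Because $\sum a_j=0$, we may centre $\theta$ in each group. By Hölder's inequality, the average $q$th power of the group oscillations is $O(\zeta^q)$ for $q\le r+1\le p$. Taylor's formula therefore gives $\chi(a)=\exp\{P(\mathrm ia)+O(\eta)\}$ with $P$ graded. Averaging over orderings makes $P$ symmetric and removes its linear term.

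By symmetry, $P(\mathrm il/N,-\mathrm il/N)$ is even in $l$. It is the contribution of $P$ to $2\log|\kappa_l|$.

For the phase, let $P_q$ be the homogeneous part of $P$ of odd degree $q$, and put $S(j)=P_q(j+1,-j,-1)$. The coefficient of $j^q$ is $P_q(1,-1,0)$, which vanishes because $P_q$ is odd and symmetric. Also $S(-1-j)=S(j)$. Hence $\sum_{j=0}^{l-1}S(j)$ is an odd polynomial in $l$ of degree at most $q$, with coefficients $O(\zeta^{\max(q,2)})$.

The arguments of $\gamma$ that occur in $\kappa_l$ have modulus below $0.11$, so they add and telescope without winding. Thus, for graded $P^{(1)}$ and $P^{(2)}$,
$$\kappa_l=\gamma(l/N)\exp\{-\mathrm il\arg\gamma(1/N)+P^{(1)}(\mathrm il)+O(\eta)\},$$
$$\gamma^*_l=\gamma(l)\exp\{-\mathrm ilN\arg\gamma(1/N)+P^{(2)}(\mathrm il)\}+O(\eta).$$
The rotation in (2.1) replaces $N\arg\gamma(1/N)$ by $b_0+O(\zeta^2)+O(\eta)$. The $O(\zeta^2)$ part is a graded linear term. Dividing by the graded factor proves the claim for $l>0$, and conjugation proves it for $l<0$.

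For symmetric $H$, $\gamma$ is real and $b_0=0$. Taking the real part of $\tilde\gamma_l=\gamma(l)\{1+P(\mathrm il)\}+O(\eta)$ only deletes the odd part of $P$. $\square$

### A.2. Proof of Lemma 3.2

Write $m$ for $m_j$. Let $x=z-\Lambda'(0)$ satisfy $|x|\le2z_n$, and put $\Phi(w)=\Lambda(w)-wz$. By Cauchy's estimate, $\Lambda''(w)=\Lambda''(0)+O(u_n)$ for $|w|\le2u_n$. Since $z_n=o(u_n)$, there is a real $w_z$ with
$$\Phi'(w_z)=0,\qquad|w_z|\asymp|x|,\qquad-\Phi(w_z)\asymp x^2.$$
For real $v$ between $0$ and $w_z$ and for $|u|\le u_n$,
$$\Phi(v)\le0,\qquad\operatorname{Re}\Phi(v+\mathrm iu)\le\Phi(v)-c_0u^2/4.$$

Move the path of integration to $\operatorname{Re}w=w_z$. The horizontal pieces contribute $O(me^{-c_0mu_n^2/4})$, a negligible multiple of $e^{m\Phi(w_z)}$. On the vertical piece, rescale $u$ by $\sqrt m$ and use dominated convergence. This gives, uniformly,

$$q_\Lambda(z)=\Big(\frac m{2\pi\Lambda''(0)}\Big)^{1/2}e^{m\Phi(w_z)}\{1+o(1)\}.\tag{A.1}$$

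As $q_\Lambda$ is real, it is positive.

To compute the mass, translate so that $\Lambda'(0)=0$. Then
$$\int_{-z_n}^{z_n}q_\Lambda=\frac1{2\pi\mathrm i}\int_{-\mathrm iu_n}^{\mathrm iu_n}e^{m\Lambda(w)}\,\frac{e^{mwz_n}-e^{-mwz_n}}w\,dw.$$
Move the path through $w_{z_n}>0$. The second term is then negligible, because $mz_n^2/\log n\to\infty$. For the first term, move the path through $w_{-z_n}<0$. This leaves the residue $1$ and a negligible integral.

For the last claim we may assume $m\Delta'(0)^2\le1$, so that $\Delta'(0)=o(z_n)$. The interval $J=\{|z-\Lambda'(0)|\le3z_n/2\}$ contains both supports, and (A.1) applies on $J$ to every $q_v=q_{\Lambda+v\Delta}$, $0\le v\le1$.

Differentiating in $v$ inserts the factor $m\Delta(w)$, of modulus at most $m|\Delta'(0)||w|+m\|\Delta''\||w|^2$. The same change of path gives
$$|\partial_vq_v(z)|\le C\{\sqrt m\,|\Delta'(0)|+\|\Delta''\|\}(1+mx_v^2)\,q_v(z),$$
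where $x_v=z-\Lambda'(0)-v\Delta'(0)$. By (A.1),
$$\int_J(\sqrt{q_1}-\sqrt{q_0})^2\le\frac14\sup_v\int_J\frac{(\partial_vq_v)^2}{q_v}\le C\{m\Delta'(0)^2+\|\Delta''\|^2\}.$$
Restricting to the two supports and normalizing changes the square roots negligibly in $L^2$. $\square$

### A.3. Proof of Theorem 3.1

It suffices to treat an arbitrary sequence of designs, signals and error laws, the laws converging weakly to some $H$ that satisfies (A1).

**(a) A fixed tuning passes both tests in the ideal run.** Choose $\psi_0$ feasible in (3.1) with variance below $\sigma^2$. By Remark 3.1 there are $\phi_1,\ldots,\phi_r\in C_b^\infty$ with $\mathbb E\phi_j^{(q)}(\epsilon)=1\{j=q\}$ for $1\le q\le r$.

Cut these $r+1$ functions off smoothly at scale $1/t$, extend them with period $2\pi/t$, and approximate them in $C^r$ by trigonometric polynomials. As $t\to0$, the approximations and their first $r$ derivatives converge boundedly and pointwise. Adding a small combination of the approximated $\phi_j$ restores the constraints exactly.

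Fix a small rational $t$, so that also $\mathbb E\min\{2,Dt(|\epsilon|+2L)\}<1/20$ in the original units. Then (2.4) holds for large $n$. After rescaling, shifting and centring, we have a trigonometric polynomial $\psi$ with
$$\mathbb E\psi(y+\epsilon-b_0)=y+O(|y|^{r+1}),\qquad\operatorname{Var}\psi(\epsilon-b_0)<\sigma^2.$$

Suppose first that $\tilde\gamma_l=\gamma(l)e^{-\mathrm ilb_0}$ exactly. Then $a_0=\cdots=a_r=0$, and the other $a_q$ are bounded uniformly in $s$ and $k$. For $q>r$, the expression $\sum_i\{\tau_i^q-(\tau_i-\bar\tau)^q\}$ is a fixed linear combination of terms
$$k^{1-l}\prod_{j=1}^l\sum_i\tau_i^{q_j},\qquad l\ge2,\quad q_j\ge1.$$
Expand each product into sums over at most $l$ distinct indices. The operator $\tilde M^{-1}$ acts coordinatewise, and $(\tilde M^{-1}\tau^q)(\epsilon_i-b_0)$ is bounded with mean $\tau(0)^q=0$. Products over different sets of indices are therefore orthogonal. So, after applying $\tilde M^{-1}$ and evaluating at the noise, each term has $L^2$ norm $O(k^{1-l}k^{l/2})=O(1)$.

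Since $\tilde M\Psi_2(0)=0$, we obtain $V=\operatorname{Var}\psi(\epsilon-b_0)+O(k^{-1/2})$. Fix $k$ so large that (2.5) holds strictly. By continuity it still holds when the coefficients of $\psi$ are made rational. By Lemma 3.1 it then holds in the ideal run for large $n$, whatever the value of $U$.

Only a fixed finite list of averages is thus consulted in the ideal run. Each such real average $\bar A$ satisfies $\mathbb E|\bar A-\mathbb E\bar A|=O(n^{-1/2})$. The rounded values of $\bar A$ and $\mathbb E\bar A$ differ with probability at most $\mathbb E|\bar A-\mathbb E\bar A|/\eta\to0$.

We may therefore analyse the ideal run conditionally on $U$. The tuning and $\tilde\gamma$ are now deterministic, and the tuning belongs to a fixed finite set. All bounds below are uniform in $U$.

**(b) The pilots.** Put $\vartheta_i=\theta_i+b_0$. By Lemma 3.1, $|\vartheta_i|\le1/4$ and $\mathbb Ee^{\mathrm iY_i}=|\gamma(1)|e^{\mathrm i\vartheta_i}$ with $|\gamma(1)|\ge0.9$. The clipped argument of any complex number $W$ is therefore within $C|W-\mathbb Ee^{\mathrm iY_i}|$ of $\vartheta_i$.

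Let $s_\ell=4(\log n/\ell)^{1/2}$. By Hoeffding's inequality, $|W_\ell-\mathbb EW_\ell|\le s_\ell$ for all blocks and windows, with probability at least $1-4n^{-2}$.

Call $\ell$ admissible for $B$ if it is available and $\theta$ oscillates by at most $s_\ell$ over $B$ and the $\ell$ preceding indices. On the Hoeffding event, an admissible $\ell$ gives $|W_{\ell'}-\mathbb Ee^{\mathrm iY_i}|\le2s_{\ell'}$ for $\ell'\le\ell$ and $i\in B$. Hence $\hat\ell\ge\ell$ and $|W_{\hat\ell}-\mathbb Ee^{\mathrm iY_i}|\le6s_\ell$.

The windows split into $\ell+k$ families of disjoint intervals. So $\ell$ is inadmissible for at most $\ell+(\ell+k)(L/s_\ell)^p$ blocks. Put $\delta_i=\vartheta_i-\hat\vartheta_B$. Taking $\ell\asymp\lambda^{-2}\log n$, we find deterministic numbers $d_B\le1/2$ such that $\max_{i\in B}|\delta_i|\le d_B$ on the Hoeffding event and
$$\#\{B:d_B>\lambda\}\le C\lambda^{-p-2}\log n.$$
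Integrating this bound, together with the trivial bound $n$, gives

$$\sum_Bd_B^{p+3}\le C\log n,\qquad\sum_Bd_B^2\le Cn\varrho_n.\tag{A.2}$$

Whenever $\max_{i\in B}|\delta_i|>d_B$, replace $\hat\vartheta_B$ by the midrange of $\vartheta$ on $B$. This changes the output with probability $o(1)$. The pilots remain measurable with respect to the $\sigma$-field $\mathcal F_B$ of the observations preceding $B$. We may thus assume $|\delta_i|\le d_B$ surely.

Let $d'_B=\max_{i\in B}|\vartheta_i-\check\vartheta_B|$. Except for at most $\ell_0$ initial blocks,
$$d_B'\le C\omega'_B+C|W_{\ell_0}-\mathbb EW_{\ell_0}|,$$
where $\omega_B'$ is the oscillation over $B$ and the $\ell_0$ preceding indices. We have $\sum_B(\omega_B')^p\le C\ell_0$, and the $q$th moment of the last term is $O(\ell_0^{-q/2})$. With (A.2) this gives

$$\mathbb E\sum_B(d_Bd_B')^K=O(\sqrt{\log n}),\qquad\mathbb E\sum_B(d_B')^2=O(n/\sqrt{\log n}).\tag{A.3}$$

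**(c) The bias of a block.** Let $B$ have size $h$ and oscillation $\omega_B$, and put $\delta=(\delta_i)_{i\in B}$. Define $M$ like $\tilde M$, with $\gamma(l)e^{-\mathrm ilb_0}$ in place of $\tilde\gamma_l$. Then $\mathbb E[\Psi(R_B)\mid\mathcal F_B]=M\Psi(\delta)$. By Lemma 3.1, for $\Psi$ of degree at most $N$ in each variable,

$$M\Psi=\tilde M\Psi+\sum_{1\le|\nu|\le r}c_\nu\,\partial^\nu\tilde M\Psi+\mathcal R\Psi.\tag{A.4}$$

Here $c_\nu=O(\zeta^{\max(|\nu|,2)})$, all first-order coefficients equal the same number $c_1$, and $\mathcal R$ is a deterministic Fourier multiplier of size $O(\eta)$.

By (2.2), $\tilde M\Psi_1(\delta)=\sum_i\delta_i+E_1(\delta)+E_2(\delta)$, where, with $\tau_i=\tau(\delta_i)$,
$$E_1=\sum_i(F-F_s)(\tau_i),\qquad E_2=\sum_{q>r}a_q\sum_i(\tau_i-\bar\tau)^q.$$
The interpolation error $(F-F_s)(v)$ equals $v^K(v-\tau(s))^K$ times a divided difference of $F$, which is smooth in $(v,s)$. Also $\delta_i-s=\vartheta_i-\check\vartheta_B$. For $|\nu|\le r$ we therefore have
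$$|E_1|\le C(d_Bd_B')^K,\qquad|\partial^\nu E_1|\le Cd_B^{K-r},\qquad|\partial^\nu E_2|\le C\omega_B^{r+1-|\nu|}.$$
The coefficients $a_q$ are Lipschitz in $s$. So $\mathcal R\Psi_1(\delta)$ differs from its value at $\delta=0$, $s=0$ by $O(\eta(d_B+d_B'))$.

Define $b_1=M\Psi_1(0)/k$, computed with $h=k$ and $s=0$, and put $b=b_0+b_1$. By (A.4),
$$b_1=c_1+\mathcal R\Psi_1(0)/k=O(\zeta^2+\eta).$$

The $\Psi_a$ are uniformly bounded. Choose $w_0$ such that $|g_B(w)-1|\le1/2$ for $|w|\le2w_0$, and set
$$\Delta_B(w)=w\sum_{i\in B}(\delta_i+b_1)-\log\mathbb E[g_B(w)\mid\mathcal F_B].$$
The preceding bounds give

$$|\Delta_B'(0)|\le C\big\{(d_Bd_B')^K+\zeta d_B^{K-r}+\omega_B^{r+1}+\zeta^{r+1}+\eta(d_B+d_B')+\eta1\{B\text{ leftover}\}\big\}.\tag{A.5}$$

For $2\le a<K$, (2.3) and (A.4) give $M\Psi_a(\delta)=(\sum_i\delta_i)^a+O(d_B^K+\zeta^2+\eta)$. Comparing with the exponential series on $|w|\le2w_0$ and using Cauchy's estimate, we get

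$$\|\Delta_B''\|\le C(d_B^K+\omega_B^{r+1}+\zeta^2+\eta).\tag{A.6}$$

**(d) Summation over bins.** Put $\Delta_j=m_j^{-1}\sum_{B\subset I_j}\Delta_B$. For nonnegative numbers $a_B$ define

$$\|a\|_*^2=\frac1m\sum_j\Big(\sum_{B\subset I_j}a_B\Big)^2\le\min\Big\{\frac1m\Big(\sum_Ba_B\Big)^2,\ 2\sum_Ba_B^2\Big\}.\tag{A.7}$$

Each term of (A.5) tends to zero in this norm, in probability.

- For the first two terms, use the first bound in (A.7) with (A.2), (A.3) and $K-r\ge p+3$. Their sums are $O_P(\sqrt{\log n})$ and $O(\zeta\log n)$.
- For $\omega_B^{r+1}$, split at $\omega_B=\lambda:=m^{-1/(4p)}$. There are $O(m^{1/4})$ larger oscillations, to which the first bound applies. The others satisfy $\sum\omega_B^{2r+2}\le L^p\lambda^{2r+2-p}\to0$.
- For the remaining terms, use the second bound. We have $n\zeta^{2r+2}\to0$ and $\eta^2(n\varrho_n+n/\sqrt{\log n}+kT)\to0$.

Hence

$$\sum_jm\,\Delta_j'(0)^2\to0\quad\text{in probability}.\tag{A.8}$$

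By (A.2), (A.6) and (B), we also have, surely,

$$\sum_j\|\Delta_j''\|^2\le C\Big\{\Big(\frac{\log n}m\Big)^2+\frac{\|\omega^{r+1}\|_*^2}m+T(\zeta^4+\eta^2)\Big\}\to0.\tag{A.9}$$

**(e) Comparison with an unbiased kernel.** Let $\Lambda_j=m_j^{-1}\log\Gamma_j$, with $\Lambda_j(0)=0$, and let $\Lambda_j^*=\Lambda_j+\Delta_j$. Then
$$\Lambda_j''(0)=\sigma^2-\frac1{m_j}\sum_{B\subset I_j}(\Psi_1^2-\Psi_2)(R_B).$$
For a full block, the conditional mean of the summand is at most $kV+C(d_B+\zeta^2+\eta)$. By (A.2) and Hölder's inequality, $\sum_{B\subset I_j}d_B=o(m)$.

Let $\mathcal G_j$ be generated by the observations before $I_j$. By (2.5) and Azuma's inequality, the event $\mathcal E_j=\{\Lambda_j''(0)\ge1/(2k)\}$ satisfies $\mathbb P(\mathcal E_j^c\mid\mathcal G_j)\le e^{-cm}$. On $\mathcal E_j$, both $\Lambda_j$ and $\Lambda_j^*$ belong to $\mathcal A$ with $c_0=1/(4k)$, by (A.9).

Given the data, draw independently $Z_j^*\sim Q_{\Lambda_j^*}$ on $\mathcal E_j$, and set $Z_j^*=0$ otherwise. Squared Hellinger distance is subadditive over products. So Lemma 3.2, (A.8) and (A.9) show that the total variation distance between $\mathcal L(Z)$ and $\mathcal L(Z^*)$ tends to zero.

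By the definition of $\Delta_B$, successive conditioning over the blocks gives exactly
$$\mathbb E[e^{m_j\Lambda_j^*(\mathrm iu)}\mid\mathcal G_j]=\exp\{m_j(\mathrm iu(\bar f_j+b)-\sigma^2u^2/2)\}.$$
Thus $\mathbb E[q_{\Lambda^*_j}(z)\mid\mathcal G_j]$ differs negligibly from the density $\varphi_j(z)$ of $\mathcal N(\bar f_j+b,\sigma^2/m_j)$.

The difference $\Lambda_j^{*\prime}(0)-\bar f_j-b$ is $m_j^{-1}$ times a sum of bounded martingale differences. Hence the event $\mathcal E_j'$ that its modulus is at most $z_n/2$ fails with negligible conditional probability. Moreover $|q_{\Lambda_j^*}|\le m_j$ on $\mathcal E_j$, and $|q_{\Lambda_j^*}|\le m_je^{Cmu_n^2}$ always. Since $u_n\to0$, restricting the conditional expectation to $\mathcal E_j\cap\mathcal E_j'$ changes it negligibly.

On $\mathcal E_j\cap\mathcal E_j'$, the interval $|z-\bar f_j-b|\le z_n/2$ lies in the support of $Q_{\Lambda_j^*}$. By Lemma 3.2, the law of $Z_j^*$ given $\mathcal G_j$ therefore dominates $\varphi_j$ minus a negligible term on this interval. The interval carries all but a negligible part of the mass of $\varphi_j$. So this conditional law is at negligible total variation distance from $\varphi_j$.

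The earlier $Z_i^*$ depend only on $\mathcal G_j$ and on independent randomization. Summing over $j$ shows that $\mathcal L(Z^*)$ is at negligible distance from $G_{f+b}$. The constant $b$ does not affect $d$, and (3.2) follows by integrating over $U$.

**(f) The two special cases.** Let $H$ be symmetric. If $\psi$ is feasible in (3.1), so is its odd part, with no larger variance. Hence (a) applies to the symmetric version. Moreover $b_0=0$, and $\Psi_1$ is odd when $s=0$, so $b_1=0$.

If $H$ is known, use the tuning from (a) and $\tilde\gamma_l=\gamma(l)e^{-\mathrm ilb_0}$, and subtract $b_0$ from the output. Then $M=\tilde M$ and $b_1=0$. All terms containing $\zeta$ or $\eta$ disappear, and the remaining ones require only $m/\log n\to\infty$. $\square$

### A.4. Proof of Proposition 3.1

Work with the ideal run and the modified pilots. The preceding proof gives a coupling in which $Z_j=Z_j^0+b$ for all $j$ with probability tending to one. Also $b-b_0=O(\zeta^2+\eta)=O(\varrho_n)$.

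We have $R_i=\delta_i+\epsilon_i-b_0$ with $\delta_i$ predictable, and $n^{-1}\sum\delta_i^2=O(\varrho_n)$ by (A.2). Let $\bar\delta=n^{-1}\sum\delta_i$. Since $(\log n/n)^{1/2}\le\varrho_n$, Azuma's inequality, Lemma 3.1 and (A2) give, with probability tending to one,
$$\frac1{n\tilde\gamma_1}\sum_i\sin R_i=\bar\delta+O(\varrho_n),$$
$$\frac1n\sum_i1\{R_i+b_0\le y\}=\frac12+h_0(y-\bar\delta)+O(y^2+\varrho_n),$$
the latter simultaneously for $y\in n^{-1}\mathbb Z\cap[-1,1]$.

Take the grid points nearest to $\bar\delta\pm C\varrho_n$ with $C$ large, and note that $\bar\delta^2=O(\varrho_n)$. The median of the $R_i$ is then $\bar\delta-b_0+O(\varrho_n)$. Hence $\hat b=b+O(\varrho_n)$. $\square$

### A.5. Proof of Theorem 3.2

Since there are no ties, every vector with $\sum|\theta_i|^p\le(L/2)^p$ is sampled from a step function in $\mathcal V_p(L)$. Put $a=cn^{-1/p}$, with $c>0$ small. Each prior below satisfies this constraint with probability tending to one, by Chebyshev's inequality. So (3.2) may be averaged over these priors.

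**The variance.** Assume $\sigma_r^2=\sigma_r^2(H)>0$. On the subspace of $C_b^\infty$ where $\mathbb E\psi^{(q)}=0$ for $2\le q\le r$, we have $(\mathbb E\psi')^2\le\operatorname{Var}\psi/\sigma_r^2$. The Riesz representation theorem gives $g$ with $\mathbb Eg=0$ and $\mathbb Eg^2\le\sigma_r^{-2}$, such that $\mathbb E\psi'=\mathbb Eg\psi$ on that subspace. Consequently there are $\lambda_1=1,\lambda_2,\ldots,\lambda_r$ with

$$\mathbb Eg(\epsilon)\psi(\epsilon)=\sum_{q=1}^r\lambda_q\mathbb E\psi^{(q)}(\epsilon)\qquad\text{for all }\psi\in C_b^\infty.\tag{A.10}$$

Let $\mu(y)=\{\pi a\cosh(y/a)\}^{-1}$, so that $|\mu^{(q)}|\le C_qa^{-q}\mu$. Put
$$\mu_u=\mu+\frac u{\sqrt n}\sum_{q=1}^r(-1)^q\lambda_q\mu^{(q)}.$$
Since $r/p\le1/2$, we have $0\le\mu_u\le2\mu$ for all $u$ in a fixed neighbourhood of zero. There $\mu_u$ is a probability density with mean $u/\sqrt n$.

If $\theta\sim\mu_u$, then by (A.10) the density of $\theta+\epsilon$ at $y$ is
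$$\mathbb E\big[\mu(y-\epsilon)\{1+ug(\epsilon)/\sqrt n\}\big].$$
By Jensen's inequality, its likelihood ratio against $u=0$ has second moment at most $1+u^2/(n\sigma_r^2)$.

As $T\ge2$, we can choose uniformly bounded numbers $v_i$, constant on each bin, with $\sum v_i=0$ and $\sum v_i^2=n$. For a small fixed $u\neq0$, draw $\theta_i\sim\mu_{uv_i}$ independently. The likelihood ratio of the data against $u=0$ has second moment at most $e^{u^2/\sigma_r^2}$.

Consider the contrast $S=n^{-1/2}\sum_jZ_j\sum_{i\in I_j}v_i$. Under $G_f$ it has law $\mathcal N(n^{-1/2}\sum v_i\theta_i,\sigma^2)$. Under the prior, its mean has expectation $u$ and variance $O(a^2)$. By (3.2), $S$ therefore converges in law to $\mathcal N(u,\sigma^2)$, and likewise for $u=0$.

For bounded continuous $\phi$, the Cauchy–Schwarz inequality gives
$$\{\mathbb E_u\phi(S)\}^2\le e^{u^2/\sigma_r^2}\,\mathbb E_0\phi(S)^2.$$
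Pass to the limit and let $\phi$ increase to the Gaussian likelihood ratio. This gives $e^{u^2/\sigma^2}\le e^{u^2/\sigma_r^2}$, which proves (i).

**The polynomial bound on $m$.** We use the confounding of a rough mean with the variance, familiar from variance estimation (Wang, Brown, Cai, and Levine (2008)).

Let $\varepsilon_n(v)$ be the supremum in (3.2) for $H=\mathcal N(0,v)$. It is continuous in $v>0$. By scaling, (A1) holds for all $v$ in some interval $(0,3v_0]$. Dominated convergence gives $\int_{v_0}^{3v_0}\varepsilon_n\to0$. So there are $v_n\in[v_0,2v_0]$ with $\varepsilon_n(v_n)+\varepsilon_n(v_n+a^2)\to0$.

The data have the same law when $\theta=0$ with noise variance $v_n+a^2$ as when the $\theta_i$ are i.i.d. $\mathcal N(0,a^2)$ with noise variance $v_n$. In orthonormal contrasts of the standardized bins, the corresponding targets are $\mathcal N(0,\sigma^2I_{T-1})$ and $\mathcal N(0,(\sigma^2+a^2)I_{T-1})$. Their total variation distance must tend to zero. Computing their Hellinger affinity shows that $(T-1)a^4\to0$, which means $m/n^{1-4/p}\to\infty$. This proves (ii) for $p>4$.

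**The logarithmic bound on $m$.** Let $2<p\le4$, and suppose that $m\le A\log n$ along a subsequence. Fix $x>0$ with $Ax^2<1-2/p$. By Section 4.2, the standard Cauchy law has $\sigma_r^2=2$. By choosing the scale of the noise and rescaling, we may assume that $H$ is standard Cauchy and that $\sigma>\sqrt2$ is as close to $\sqrt2$ as we wish.

Merge the initial bins into $J=\lfloor n/(2m')\rfloor$ bins of a common size $m'\in[A\log n,2A\log n]$. Let $Z_j'$ be the average output on the $j$th merged bin, and let $Z_0'$ be the size-weighted average of the remaining outputs. Set $\theta_i=a\xi_j$ on the $j$th merged bin, with independent uniform signs $\xi_j$, and $\theta_i=0$ elsewhere. Select
$$\mathcal S=\{1\le j\le J:\ Z_j'-Z_0'>\sigma x\}.$$

Under the Gaussian target, $Z_0'=O_P(n^{-1/2})$ is independent of the pairs $(Z_j',\xi_j)$. Let
$$\beta=\mathbb P\{\mathcal N(0,1)>x\sqrt{m'}\}=e^{-m'\{x^2/2+o(1)\}}.$$
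Given $Z_0'$, Mills' ratio shows that $1\{j\in\mathcal S\}$ has mean $\beta\{1+o_P(1)\}$, and that $\xi_j1\{j\in\mathcal S\}$ has mean $\beta am'\{x/\sigma+o_P(1)\}$. The choice of $x$ gives $a^2J\beta\to\infty$. By Chebyshev's inequality, in probability,

$$a^2|\mathcal S|\to\infty,\qquad\frac1{m'}\log\frac J{|\mathcal S|}\to\frac{x^2}2,\qquad\frac1{am'|\mathcal S|}\sum_{j\in\mathcal S}\xi_j\to\frac x\sigma.\tag{A.11}$$

By (3.2), the same limits hold for the transformed Cauchy data.

Let $X_j$ be the sum of the scores $2Y_i/(1+Y_i^2)$ over the $j$th merged bin. The Cauchy log-density has bounded derivatives. So, given the data and the randomization, the $\xi_j$ are independent with means $\tanh\{aX_j+O(m'a^3)\}=aX_j+o(am')$. Their sum over $\mathcal S$ has conditional variance at most $|\mathcal S|$. It follows from (A.11) that
$$\frac1{m'|\mathcal S|}\sum_{j\in\mathcal S}X_j\to\frac x\sigma.$$

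Let $\Xi(\lambda)=\log\mathbb Ee^{\lambda\sin\phi}$, with $\phi$ uniform on the circle. Jensen's and Markov's inequalities give, for $\lambda>0$,
$$\frac\lambda{|\mathcal S|}\sum_{j\in\mathcal S}X_j\le\log\Big(\frac1{|\mathcal S|}\sum_{j\le J}e^{\lambda X_j}\Big)\le\log\frac J{|\mathcal S|}+m'\{\Xi(\lambda)+o_P(1)\}.$$
Hence $\lambda x/\sigma\le x^2/2+\Xi(\lambda)$.

Now $e^{\Xi(\lambda)}=\sum_l(\lambda^2/4)^l/(l!)^2<e^{\lambda^2/4}$. Taking $\lambda=\sqrt2x$ gives $\sqrt2x^2/\sigma\le x^2-c(x)$, where $c(x)>0$ does not depend on $\sigma$. This is false for $\sigma$ close to $\sqrt2$. Therefore $m/\log n\to\infty$, and (ii) is proved. $\square$
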